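\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsfonts, amssymb}

\begin{document}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\title{A Short Proof of the Potential Theorem for\\
Closed Non-atomic Resource Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Potential Theorem}
\institute{}

\maketitle

\begin{abstract}
Why should players who maximize reward per unit time, and queue for scarce
resources, jointly maximize a logarithmic potential? Courcoubetis and Dimakis
showed that they do by matching the Karush--Kuhn--Tucker conditions of two
programs. We replace that calculation by one substitution. When activity rates
are written as a scale factor times a strategy that uses exactly the available
player mass, the Lagrangian of the potential splits into the players' own
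problems and terms $\log s-s$. Both directions of the theorem then follow from
Lagrangian duality for the resource constraints, with no first order conditions
and no multipliers for the balance or mass constraints.

As in the original model, resource supplies are positive. We assume in addition
only that each type has a strategy with positive reward. The same substitution
gives a short proof that the price of anarchy is 2 for a single player type.
\end{abstract}

\section{Introduction}

A ride-hailing driver or a crowdsourcing worker who finishes one job comes back
for another, and has to queue if too many others want the same kind of job.
Courcoubetis and Dimakis~\cite{cd} model this as a game in which a fixed mass of
nonatomic players circulates among activities. Their main theorem identifies the
equilibrium activity rates with the maximizers of a concave potential, and the
queueing delays with its dual variables. We give a short proof of this theorem.

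The idea can be seen in the two-route example of~\cite{cd}. A mass 2 of players
circulates on two routes of unit duration, with rewards 2 and 1. The flow on the
first route is capped at 1. If the wait there is $\lambda$, the players solve
\begin{equation}
\label{eq:toy}
\max\ 2z_1+z_2\quad\text{such that } (1+\lambda)z_1+z_2=2,\quad z\geq0.
\end{equation}
The potential is $2\log(2x_1+x_2)-x_1-x_2$, and attaching the multiplier
$\lambda$ to the cap gives the Lagrangian
\[
\lambda+2\log(2x_1+x_2)-\big[(1+\lambda)x_1+x_2\big].
\]
Where has the mass constraint gone? Write $x=sz$ with $s>0$ and $z$ feasible
in~\eqref{eq:toy}. The Lagrangian becomes
\[
\lambda+2\log(2z_1+z_2)+2(\log s-s).
\]
Maximizing over $s$ gives $s=1$, which is the mass constraint, and maximizing
over $z$ is problem~\eqref{eq:toy}. The same substitution works in every game of
this class.

The proof in~\cite{cd} first replaces each player's objective by its logarithm.
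It writes coordinatewise optimality conditions, with multipliers for all balance
and mass constraints, and sums them to show that the mass multipliers equal 1.
It then matches the result with the optimality conditions of the potential, and
obtains the other implication by reversing the steps. Li, Dimakis and
Courcoubetis~\cite[Theorem~2.3]{ldc} follow the same plan in a later model with
flow-dependent sojourn times. The substitution makes all of these steps
unnecessary.

The ingredients we use have a history in the theory of Fisher markets. The
potential is a relative of the program of Eisenberg and
Gale~\cite{eg,eisenberg}, with player mass in the role of a budget. Tao, Xing
and Zheng~\cite{txz} extend that program to convex production costs. They obtain
prices from its optimality conditions, and differentiate along a ray to show
that budgets are spent. Closest to our argument are Goktas, Areyan Viqueira and
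Greenwald~\cite{gag}, who express the Eisenberg--Gale dual through the buyers'
optimal utilities, and Ma et al.~\cite{ma}, who characterize market equilibria
by the vanishing of a primal--dual gap. With one activity per type, the model
and its potential also appear in window flow control~\cite{mw,mr}. We claim
neither the use of homogeneity nor the gap criterion as new. Our contribution is
the observation that one separation of variables, applied to the maximizers of
the Lagrangian, does all the work that is specific to the game.

Section~\ref{sec:rag} recalls the model and Section~\ref{sec:examples} gives two
examples. Section~\ref{sec:results} proves the theorem and derives its
consequences for existence, uniqueness and efficiency.
Section~\ref{sec:discussion} discusses what the proof uses.

\section{A Linear Resource Allocation Game}
\label{sec:rag}

The model is that of~\cite{cd}. There are $L$ player types, $J$ activities and
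$I$ resources. Resources are supplied at rates $b\in\mathbb{R}^I$, with every
$b_i>0$. Type $l$ has mass $d_l>0$, rewards $c_l\in\mathbb{R}^J$, durations
$t_l\in\mathbb{R}_+^J$ and a consumption matrix
$A_l\in\mathbb{R}_+^{I\times J}$. Its vector of activity rates $x_l$ must lie in
the cone
\[
C_l=\{y\in\mathbb{R}_+^J: H_ly=0\},
\]
where the matrix $H_l$ describes the balance constraints. For
$x=(x_1,\ldots,x_L)$ we write $Ax=\sum_lA_lx_l$.

\begin{definition}
The rates $x^*$ are {\em optimal} if they maximize $\sum_lc_l^Tx_l$ subject to
$Ax\leq b$, and to $x_l\in C_l$ and $t_l^Tx_l=d_l$ for all $l$.
\end{definition}

Selfish players also spend time in queues. A unit of resource $i$ costs a wait
of $\lambda_i$, and $w_l$ lists the total waits of type $l$ for the activities.

\begin{definition}
\label{def:eq}
A pair $(x^o,w)$ is an {\em equilibrium}, with {\em resource delays}
$\lambda\in\mathbb{R}_+^I$, if:
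\begin{enumerate}
\item for each $l$, the vector $x^o_l$ solves
\begin{equation}
\label{eq:player}
\max\ c_l^Ty\quad\text{such that } (t_l+w_l)^Ty=d_l,\quad y\in C_l;
\end{equation}
\item $Ax^o\leq b$;
\item $w_l=A_l^T\lambda$ for each $l$, and $\lambda^T(b-Ax^o)=0$.
\end{enumerate}
\end{definition}
Given condition 2, the last equation says that only exhausted resources have
queues. Since $\lambda$ determines $w$, we also call $(x^o,\lambda)$ an
equilibrium.

\begin{assumption}[Positive reward]
\label{as:pos}
For each $l$, the set $X_l=\{y\in C_l:c_l^Ty>0\}$ is nonempty.
\end{assumption}
Because $b>0$, any rates can be scaled down until they meet the resource
constraints. So this is equivalent to the feasibility assumption of~\cite{cd}.
It is implied by their participation assumption, which asks
that~\eqref{eq:player} have a positive maximum for all $w_l\geq0$.

\section{Examples}
\label{sec:examples}

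Both examples come from~\cite{cd}.

\subsection{Ride-hailing}

The players are drivers, and each region with customers provides one resource.
An activity is either a paid ride from a region or an empty trip between two
regions. The cone $C_l$ consists of the rates at which drivers enter and leave
every region equally often. A proof by first order conditions carries a
multiplier for each region's balance equation. Below, these equations stay
inside the cone and are never written out.

\subsection{Crowdsourcing}
\label{sec:crowd}

Tasks of unit duration arrive at rate 1, and workers may also idle without pay.
For $0<\epsilon<1$, let type 1 have mass 1 and earn $1/\epsilon$ per task, and
let type 2 have mass $1/\epsilon$ and earn 1. At delay $\lambda$ nobody idles, so
type $l$ completes tasks at rate $d_l/(1+\lambda)$. The rates add up to 1 when
$\lambda=1/\epsilon$, and the total reward is then $2/(1+\epsilon)$. Giving all
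tasks to type 1 would earn $1/\epsilon$. Thus the ratio of optimal to
equilibrium reward is unbounded when there are several types.

\section{Main Results}
\label{sec:results}

\subsection{Equilibrium}

Let $X=X_1\times\cdots\times X_L$. The potential problem is
\begin{equation}
\label{eq:potential}
\max\ \Phi(x)=\sum_l\big[d_l\log(c_l^Tx_l)-t_l^Tx_l\big]
\quad\text{such that } Ax\leq b,\quad x\in X.
\end{equation}
Its Lagrangian and dual function are
\[
\mathcal{L}(x,\lambda)=\Phi(x)+\lambda^T(b-Ax),\qquad
g(\lambda)=\sup_{x\in X}\mathcal{L}(x,\lambda),
\]
and $\lambda$ is {\em dual optimal} if it minimizes $g$ over
$\mathbb{R}_+^I$.\footnote{The balance constraints are linear, so dualizing them
as well would give the same optimal $\lambda$.}

\begin{theorem}[Courcoubetis and Dimakis]
\label{thm:main}
Under Assumption~\ref{as:pos}, $(x^o,\lambda)$ is an equilibrium if and only if
$x^o$ solves~\eqref{eq:potential} and $\lambda$ is dual optimal.
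\end{theorem}

This contains both parts of~\cite[Theorem~1]{cd}. The first part starts from a
solution of~\eqref{eq:potential} and the second assumes participation. Either
hypothesis implies Assumption~\ref{as:pos}.

\begin{proof}
Fix $\lambda\geq0$, and put $w_l=A_l^T\lambda$ and $p_l=t_l+w_l\geq0$. Then
\[
\mathcal{L}(x,\lambda)=\lambda^Tb+\sum_l\big[d_l\log(c_l^Tx_l)-p_l^Tx_l\big].
\]
We claim that {\em $x$ maximizes $\mathcal{L}(\cdot,\lambda)$ over $X$ if and
only if each $x_l$ solves~\eqref{eq:player}.}

If some $y\in X_l$ has $p_l^Ty=0$, then adding $y$ to $x_l$ improves both
objectives, so neither problem has a solution. Otherwise, every $x_l\in X_l$ is
uniquely $s_lz_l$ with $s_l>0$ and $z_l\in Z_l=\{z\in X_l:p_l^Tz=d_l\}$, and
\begin{equation}
\label{eq:split}
\mathcal{L}(x,\lambda)=\lambda^Tb+\sum_ld_l\big[\log(c_l^Tz_l)+(\log s_l-s_l)\big].
\end{equation}
The $s_l$ and $z_l$ vary independently. So~\eqref{eq:split} is maximal exactly
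when each $s_l=1$ and each $z_l$ maximizes $c_l^Tz$ over $Z_l$. The set $Z_l$ is
nonempty and consists of the feasible points of~\eqref{eq:player} with positive
reward. This proves the claim.

Now, for every $x$ feasible in~\eqref{eq:potential} and every $\lambda\geq0$,
\begin{equation}
\label{eq:chain}
\Phi(x)\leq\mathcal{L}(x,\lambda)\leq g(\lambda).
\end{equation}
The first inequality is tight exactly under condition 3 of
Definition~\ref{def:eq}. By the claim, the second is tight exactly under
condition 1, which also forces $x\in X$. Hence the equilibria are the feasible
pairs with $\Phi(x^o)=g(\lambda)$. By~\eqref{eq:chain}, both members of such a
pair are optimal. Conversely, an optimal $x^o$ and a dual optimal $\lambda$ form
such a pair by strong duality (Lemma~\ref{lem:slater}). \qed
\end{proof}

The last step is Slater's theorem~\cite[Section~28]{rockafellar}. For
completeness we include its textbook proof. This uses only the fact that a
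convex set in Euclidean space has a supporting hyperplane at each boundary
point.

\begin{lemma}
\label{lem:slater}
If $x^o$ solves~\eqref{eq:potential}, then $g$ attains its minimum over
$\mathbb{R}_+^I$, and the minimum is $\Phi(x^o)$.
\end{lemma}
\begin{proof}
Consider the vectors that are coordinatewise at most
$(b-Ax,\ \Phi(x)-\Phi(x^o))$ for some $x\in X$. They form a convex set, which
contains $0$ but no point $(0,\epsilon)$ with $\epsilon>0$. A supporting
hyperplane at $0$ has an outer normal $(\lambda,\mu)\neq0$, which is nonnegative
because the set is closed downwards. Thus
\[
\lambda^T(b-Ax)+\mu\big(\Phi(x)-\Phi(x^o)\big)\leq0\quad\text{for all }x\in X.
\]
At $x=x^o/2$ we have $b-Ax\geq b/2>0$, so $\mu=0$ would force $\lambda=0$. We
may therefore take $\mu=1$. Then $g(\lambda)\leq\Phi(x^o)$,
and~\eqref{eq:chain} completes the proof. \qed
\end{proof}

Two facts about an equilibrium $(x^o,\lambda)$ will be used below. Let
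$R_l=c_l^Tx^o_l>0$. First,
\begin{equation}
\label{eq:rate}
\frac{d_l}{R_l}\,c_l^Ty\leq(t_l+A_l^T\lambda)^Ty\quad\text{for all }y\in C_l.
\end{equation}
This is trivial if $c_l^Ty\leq0$. Otherwise $y=sz$ with $z\in Z_l$, the right
side equals $sd_l$, and $c_l^Ty\leq sR_l$. Second, adding the mass constraints
in~\eqref{eq:player} and using condition 3 gives
\begin{equation}
\label{eq:mass}
\sum_lt_l^Tx^o_l+\lambda^Tb=\sum_ld_l.
\end{equation}
The first term is the {\em active mass} and the second is the mass in queues.

\begin{corollary}
\label{cor:unique}
Let Assumption~\ref{as:pos} hold.
\begin{enumerate}
\item An equilibrium exists if and only if no type $l$ has a $y\in X_l$ with
$t_l^Ty=0$ and $A_ly=0$.
\item The rewards $R_l$ and the active mass are the same in all equilibria.
\item If $H_l=0$ and type $l$ uses activity $j$ in some equilibrium, then
$(t_l+w_l)_j=d_l(c_l)_j/R_l$ in every equilibrium.
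\end{enumerate}
\end{corollary}

These conclusions are those of~\cite[Corollary~1]{cd}, except that the condition
in part 1 is left unstated there. It rules out rewards that need neither time
nor resources, and it holds whenever all durations are positive.

\begin{proof}
A vector $y$ as in part 1 has $p_l^Ty=0$ for every $\lambda$, so there is no
equilibrium. Suppose there is no such vector. By Theorem~\ref{thm:main} and
Lemma~\ref{lem:slater}, it suffices to find a solution of~\eqref{eq:potential}.
The linear programs
$\max\{c_l^Ty:y\in C_l,\ t_l^Ty+\mathbf{1}^TA_ly\leq1\}$ have no improving ray,
so their values are bounded by some $M>0$. As $x$ ranges over $\prod_lC_l$ with
$Ax\leq b$, the quantities $u_l=c_l^Tx_l$ and $\tau=\sum_lt_l^Tx_l$ range over a
polyhedron, on which $\tau\geq0$ and $u_l\leq M(\tau+\mathbf{1}^Tb)$. On any
superlevel set of $\sum_ld_l\log u_l-\tau$ in this polyhedron, $\tau$ is
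therefore bounded, and each $u_l$ is bounded above and away from zero. These
sets are thus compact, and one is nonempty by Assumption~\ref{as:pos}. Hence the
maximum is attained.

By Theorem~\ref{thm:main}, the rates of any equilibrium and the delays of any
other again form an equilibrium. So all equilibrium rates
solve~\eqref{eq:player} and satisfy~\eqref{eq:mass} for one common $\lambda$,
which gives part 2.

If $H_l=0$, then~\eqref{eq:rate} gives $d_lc_l/R_l\leq t_l+w_l$ coordinatewise.
Both sides have inner product $d_l$ with $x^o_l$, so they agree on its support.
Since $x^o$ can be paired with the delays of any equilibrium, part 3
follows. \qed
\end{proof}

\subsection{Price of Anarchy}

The price of anarchy is the supremum of the ratio of optimal to equilibrium
total reward. We take it over instances that satisfy Assumption~\ref{as:pos} and
in which optimal rates and an equilibrium exist. Its value for one type was
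found in~\cite[Proposition~2]{cd}, using subgradients of the optimal reward as a
function of player mass. It can also be read off~\eqref{eq:rate}.

\begin{proposition}
Under Assumption~\ref{as:pos}, if $x^*$ is optimal and $(x^o,\lambda)$ is an
equilibrium, then
\[
\sum_ld_l\,\frac{c_l^Tx^*_l}{c_l^Tx^o_l}\leq2\sum_ld_l-\sum_lt_l^Tx^o_l.
\]
For a single player type, the price of anarchy is 2.
\end{proposition}
\begin{proof}
By~\eqref{eq:rate}, the left side is at most
$\sum_lt_l^Tx^*_l+\lambda^TAx^*\leq\sum_ld_l+\lambda^Tb$. By~\eqref{eq:mass},
this equals the right side. For $L=1$ the ratio is therefore at most 2.

For the lower bound we use the instance from~\cite{cd}. Take $0<\epsilon<1$,
$d=1$, $t=(1,1)$ and $c=(1/\epsilon,1)$, with the single constraint
$x_1\leq\epsilon$. At $\lambda=1/\epsilon-1$ both activities pay 1 per unit
time, so $x^o=(\epsilon,0)$ is an equilibrium with reward 1. The rates
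$(\epsilon,1-\epsilon)$ earn $2-\epsilon$. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

Identity~\eqref{eq:split} explains the form of the potential. The logarithm
turns the scale of a strategy into an additive term, and the weight $d_l$ makes
the best scale the one that uses exactly the mass $d_l$. The proof of
Theorem~\ref{thm:main} never refers to individual activities. It applies
unchanged when $C_l$ is any convex cone in $\mathbb{R}_+^J$ and the reward is a
real-valued concave function, positively homogeneous of degree one. Such a
function is superadditive, which is all that the case $p_l^Ty=0$ requires. The
extension to these rewards was anticipated in~\cite{cd}.

The supporting hyperplane is needed only to know that a multiplier with zero
duality gap exists. If optimal dual variables are understood to be such
multipliers, then~\eqref{eq:split} and~\eqref{eq:chain} are the entire proof.
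For existence, a step of this strength is to be expected, because the result
contains the duality theorem for packing linear programs. To see this, take one
type with $t=0$, $H=0$, $c>0$ and no zero column in $A$. In equilibrium,
\eqref{eq:rate} and~\eqref{eq:mass} show that $\pi=R\lambda/d$ satisfies
$A^T\pi\geq c$ and $b^T\pi=c^Tx^o$.

\begin{thebibliography}{10}

\bibitem{cd}
Courcoubetis, C., Dimakis, A.: Closed non-atomic resource allocation games.
arXiv:2007.08318 (2020)

\bibitem{eisenberg}
Eisenberg, E.: Aggregation of utility functions. Management Science
\textbf{7}(4), 337--350 (1961)

\bibitem{eg}
Eisenberg, E., Gale, D.: Consensus of subjective probabilities: the pari-mutuel
method. Annals of Mathematical Statistics \textbf{30}(1), 165--168 (1959)

\bibitem{gag}
Goktas, D., Areyan Viqueira, E., Greenwald, A.: A consumer-theoretic
characterization of Fisher market equilibria. arXiv:2107.08153 (2021)

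\bibitem{ldc}
Li, Y., Dimakis, A., Courcoubetis, C.A.: Repositioning, ride-matching, and
abandonment in on-demand ride-hailing platforms: a mean field game approach.
arXiv:2504.02346 (2025)

\bibitem{ma}
Ma, Y., Bian, Y., Xu, H., Yang, W., Zhao, J., Duan, Z., Wang, F., Deng, X.:
Large-scale contextual market equilibrium computation through deep learning.
arXiv:2406.15459 (2024)

\bibitem{mr}
Massouli\'e, L., Roberts, J.: Bandwidth sharing: objectives and algorithms.
IEEE/ACM Transactions on Networking \textbf{10}(3), 320--328 (2002)

\bibitem{mw}
Mo, J., Walrand, J.: Fair end-to-end window-based congestion control. IEEE/ACM
Transactions on Networking \textbf{8}(5), 556--567 (2000)

\bibitem{rockafellar}
Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{txz}
Tao, Y., Xing, Y., Zheng, W.: Unifying Fisher market equilibria and Lindahl
equilibria through joint production. arXiv:2612.50391

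\end{thebibliography}

\end{document}
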